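# Tight Limits on the Accuracy of Lifted Decision Rules for Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liftings refine linear decision rules through nonlinear basis functions, most prominently piecewise linear functions along freely chosen folding directions. We ask how accurate a lifting of a given size can be when it is tailored to the instance. We consider one-stage stochastic linear programs with $k$ uncertain parameters whose recourse cost is a norm. Suppose that a lifting has $N$ components, each depending on $d$ linear forms, and that $\ln N+d\ln k\le\ell$. For every $\ell$ we construct a program with one decision and $2k$ constraints on which the primal bound of every such lifting loses a factor $\Omega((k/(\ell^2\ln k))^{1/3})$, even if the lifted support is represented exactly. A second distribution has the same effect on the dual bound. For programs that minimize the largest of $m$ absolute values of linear forms, we construct foldings that match the primal result, so the worst-case ratio in this class is $\max\{1,(m/\ell^2)^{1/3}\}$ up to logarithmic factors. Under the standard outer approximation of the lifted support, the worst-case ratio of the best folding is $\Theta(\sqrt k)$, however many directions it uses. We also derive a lower bound for two-stage robust optimization, and we show that polynomially many *successive* foldings achieve the ratio $1+\epsilon$ on the exact support.

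## 1 Introduction

Decision rule approximations restrict the adaptive decisions of a stochastic or robust program to a finite-dimensional space of functions. Linear rules lead to tractable problems [4], and applying them to the dual yields a lower bound [15]. They can be very conservative, however. In two-stage robust covering problems with $m$ constraints, their worst-case approximation ratio is essentially $\sqrt m$ [5].

Georghiou, Wiesemann and Kuhn [13] proposed to map the uncertain parameters to a higher-dimensional space and to use linear rules there. Their most flexible piecewise linear construction folds the parameter space along arbitrary directions. It captures kinks that rules with axial segmentation miss, as they illustrate with the constraint $x\ge\max\{|\xi_1|,|\xi_2|\}$. The resulting problems are hard in general, and so the lifted support is replaced with an outer approximation. The directions and breakpoints are left to the modeler.

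When such a bound is loose, the directions may be poorly chosen, the outer approximation may be weak, or no good rule of this form may exist at a reasonable size. Better algorithms can address only the first two causes. The goal of this paper is to quantify the third. It arises already in the $k$-dimensional version of the example above,

$$
\text{minimize }\ \mathbb E(x(\xi))\quad\text{subject to }\ x(\xi)\ge\|\xi\|_\infty\quad\mathbb P\text{-a.s.}\tag{$\mathcal{MP}$}
$$

We assign the *complexity* $\ln N+d\ln k$ to a lifting with $N$ components that depend on $d$ linear forms each. Foldings have $d=1$. Our contributions are as follows.

1. For every $\ell$ we construct distributions under which all liftings of complexity at most $\ell$ lose a factor $\Omega((k/(\ell^2\ln k))^{1/3})$ in the primal and the dual bound for $\mathcal{MP}$, respectively. The lifting may depend on the distribution, its coefficients are unrestricted, and its support may be represented exactly. In particular, a constant ratio can require $\exp(\Omega(\sqrt{k/\ln k}))$ components. A similar bound, with exponent $1/6$ in the dimension, holds for a two-stage robust problem.

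2. We show that the primal result is tight up to logarithmic factors for programs that minimize the largest of $m$ absolute values of linear forms. For this class, the worst-case ratio of polynomially large foldings is of order $m^{1/3}$, again up to logarithms.

3. For programs whose recourse cost is a norm, we prove that the outer approximation of [13] has worst-case ratio $\Theta(\sqrt k)$. This is attained with $O(k^2)$ directions, and further directions do not improve its order.

4. We show that composition removes the obstruction when the support is represented exactly. Two successive foldings with $O(k^2/\epsilon)$ components achieve the ratio $1+\epsilon$ on our primal instances. Polynomially many successive foldings do so whenever the recourse cost is a norm.

The closest earlier result is due to Thomä, Schiffer and Wiesemann [20]. They prove that foldings cannot improve on affine rules in robust problems under the outer approximation of [13], and they strengthen that approximation with cuts. Our first contribution applies to every such strengthening. Limitations of piecewise static rules are established in [11], and guarantees for particular piecewise affine rules in [3]. We know of no earlier superpolynomial lower bound on the size of tailored foldings with exact support in this literature.

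A folded rule is a neural network with one hidden layer. Exponential lower bounds for such networks are known for a radial function without restrictions on the weights [10], and for other functions under exponential bounds on the weights [9, 19]. For the maximum function, [18] proves lower bounds at inverse polynomial accuracy, again with bounded weights. These results concern additive errors, whereas we exclude approximations within a polynomial factor.

Our proof borrows three ideas. Spikes hidden in Gaussian noise appear in lower bounds for linear sketches [1]. Reducing a problem to a univariate polynomial and applying Markov's inequality is the polynomial method of [16, 17]. The passage from factorizations of translation invariant kernels to Fourier norms is classical in harmonic analysis [7].

Section 2 introduces the bounding problems, and Section 3 analyzes the outer approximation. Sections 4 and 5 prove the main lower bound and the matching upper bound. Sections 6 and 7 treat robust problems and iterated foldings.

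**Notation** We write $|\cdot|$ for the Euclidean norm, $t^\pm=\max\{\pm t,0\}$, $\mathrm e_i$ for the canonical basis vectors and $\mathrm e$ for the vector of ones. Balls are Euclidean, closed and centered at the origin. The total variation of a measure $\mu$ is $\|\mu\|$. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute, and $k\ge2$ throughout.

## 2 Primal and Dual Lifted Decision Rules

We study one-stage stochastic programs of the form

$$
\text{minimize }\ \mathbb E\big(c^\top x(\xi)\big)\quad\text{subject to }\ Ax(\xi)\le B\xi\quad\mathbb P\text{-a.s.}\tag{$\mathcal{SP}$}
$$

under two conditions.

**(S1)** The support $\Xi$ of $\mathbb P$ is compact and spans $\mathbb R^k$.

**(S2)** The recourse cost $Q(\xi):=\min\{c^\top x:Ax\le B\xi\}$ is a norm on $\mathbb R^k$.

Condition **(S2)** implies that every realization admits a feasible decision and that $\inf\mathcal{SP}=\mathbb E(Q(\xi))>0$. It also gives ratios a natural meaning, since losing a factor $\rho$ is as costly as magnifying the uncertainty by $\rho$.

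**Example 2.1** A *minimax program with $m$ pieces* minimizes $\mathbb E(x(\xi))$ subject to $x(\xi)\ge|b_i^\top\xi|$ for $i=1,\dots,m$, where the vectors $b_i$ span $\mathbb R^k$. Problem $\mathcal{MP}$ is the case $b_i=\mathrm e_i$.

For our lower bounds, a *lifting* can be any continuous map $L:\mathbb R^k\to\mathbb R^N$. The additional axioms of [13] are not needed. The *lifted upper bound* $\mathcal{LUB}$ restricts $\mathcal{SP}$ to rules $x(\xi)=XL(\xi)$. The *lifted lower bound* $\mathcal{LLB}$ restricts the dual problem

$$
\text{maximize }\ \mathbb E\big({-y(\xi)^\top}B\xi\big)\quad\text{subject to }\ A^\top y(\xi)+c=0,\ \ y(\xi)\ge0\quad\mathbb P\text{-a.s.}
$$

to rules $y(\xi)=YL(\xi)$. Both problems use the exact support. Any outer approximation of $\operatorname{conv}L(\Xi)$ can only weaken them.

**Definition 2.2** A function has *order* $d\ge1$ if it equals $g(F\xi)$ for a continuous function $g$ and a matrix $F\in\mathbb R^{d\times k}$. A lifting with $N$ components of order $d$ has *complexity* $\ln N+d\ln k$. Each component may have its own $g$ and $F$.

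A *folding* is a piecewise linear lifting with general segmentation [13, Section 4.2]. It is specified by directions $f_1,\dots,f_J$ that span $\mathbb R^k$ and by finitely many breakpoints along each direction. Its rules are the sums $\sum_jg_j(f_j^\top\xi)$, where each $g_j$ is continuous and piecewise linear with kinks at the breakpoints.

Foldings and trigonometric liftings have order one. Polynomial rules of degree $d$ have complexity $O(d\ln k)$, and products of $d$ folded components have order $d$. A convex or multilinear component that acts on a subvector of $\xi$ has order at most the dimension of that subvector.

## 3 Foldings with a Tractable Outer Approximation

Fix a folding, and let $I_j$ be the range of $f_j^\top\xi$ over $\operatorname{conv}\Xi$. Let $L_j(t)$ be the vector of piecewise linear basis functions along $f_j$, and let $R_j$ be the linear map with $R_jL_j(t)=t$. The outer approximation of [13] convexifies each direction separately. It requires

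$$
A\Big(x_0+\sum_jX_j\eta_j\Big)\le B\xi\quad\text{whenever }\xi\in\operatorname{conv}\Xi,\ \ \eta_j\in\operatorname{conv}L_j(I_j),\ \ R_j\eta_j=f_j^\top\xi\ \ \forall j.\tag{1}
$$

We denote by $\mathcal{LUB}^*$ the problem of minimizing the expected cost of the rule $x_0+\sum_jX_jL_j(f_j^\top\xi)$ subject to (1). The upper bound below uses a sublinear approximation in the spirit of [6], with directions derived from the distribution.

**Theorem 3.1** *The following hold.*

*(i) If $\mathcal{SP}$ satisfies **(S1)** and **(S2)**, then some folding with at most $k(k+1)/2+2$ directions and one breakpoint per direction satisfies $\inf\mathcal{LUB}^*\le\sqrt k\,\inf\mathcal{SP}$.*

*(ii) There is a distribution for $\mathcal{MP}$ under which every folding satisfies $\inf\mathcal{LUB}^*\ge\frac3{32}\sqrt k\,\inf\mathcal{MP}$.*

**Proof** For (i), set $V=\mathbb E(Q(\xi))$. Let $\zeta,\zeta'$ be independent, each distributed as $\xi/Q(\xi)$ under the probability measure $Q(\xi)\mathbb P(d\xi)/V$. The matrix $\Sigma=\mathbb E(\zeta\zeta^\top)$ is invertible by **(S1)**. The function $\psi(z)=\mathbb E|z^\top\Sigma^{-1}\xi|$ satisfies

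$$
\mathbb E(\psi(\zeta))=V\,\mathbb E|\zeta^\top\Sigma^{-1}\zeta'|\le V\big(\mathbb E(\zeta^\top\Sigma^{-1}\zeta')^2\big)^{1/2}=V\sqrt k .
$$

Carathéodory's theorem provides at most $k(k+1)/2+2$ points $\zeta_j$ with $Q(\zeta_j)=1$ and weights $p_j\ge0$ such that $\sum_jp_j\zeta_j\zeta_j^\top=\Sigma$ and $\sum_jp_j\psi(\zeta_j)\le V\sqrt k$. With $f_j=\Sigma^{-1}\zeta_j$ we have $\xi=\sum_jp_j(f_j^\top\xi)\zeta_j$. Let $x_j^\pm$ be optimal decisions for the realizations $\pm\zeta_j$. The rule

$$
x(\xi)=\sum_jp_j\big[(f_j^\top\xi)^+x_j^++(f_j^\top\xi)^-x_j^-\big]
$$

has expected cost $\sum_jp_j\psi(\zeta_j)$. It satisfies $Ax\le B\xi$ even if $(f_j^\top\xi)^\pm$ are replaced with any nonnegative numbers whose difference is $f_j^\top\xi$. Thus (1) holds.

For (ii), let $\varepsilon$ be uniform on $\{-1,1\}^k$. Set $\xi=\varepsilon$ with probability $k^{-1/2}$ and $\xi=0$ otherwise, so that $\inf\mathcal{MP}=k^{-1/2}$. Consider a rule that satisfies (1). Minimizing over the $\eta_j$ replaces each $X_jL_j$ with its convex envelope $g_j$ on $I_j$. The rule therefore dominates $\check x(\xi)=x_0+\sum_jg_j(f_j^\top\xi)$, and $\check x(\xi)\ge\|\xi\|_\infty$ on $[-1,1]^k$.

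The function $h_j(t)=\frac12(g_j(t)+g_j(-t))-g_j(0)$ is even, convex and zero at the origin. Since $\mathbb E(f^\top\varepsilon)^4\le3|f|^4$, the Paley–Zygmund inequality shows that $|f^\top\varepsilon|\ge|f|/2$ with probability at least $3/16$. Convexity and $\|f_j\|_1\le\sqrt k|f_j|$ now give

$$
\frac1k\sum_{i=1}^kh_j\Big(\frac{f_{j,i}}2\Big)\le\frac1{\sqrt k}\,h_j\Big(\frac{|f_j|}2\Big)\le\frac{16}{3\sqrt k}\,\mathbb E\big(h_j(f_j^\top\varepsilon)\big).
$$

We sum over $j$ and use $\check x(\pm\mathrm e_i/2)\ge1/2$ to obtain $\frac12-\check x(0)\le\frac{16}{3\sqrt k}(\mathbb E(\check x(\varepsilon))-\check x(0))$. As $\check x(0)\ge0$, the expected cost is at least $\check x(0)+\frac3{16}(\frac12-\check x(0))\ge\frac3{32}$. ∎

Part (ii) exploits that the outer approximation can only certify convex envelopes. With the exact support, a rule can benefit from cancellations among its components, and a different argument is required.

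## 4 Lower Bounds for Liftings with Exact Support

We first show that a rule of low complexity has a controlled Fourier representation after smoothing and reweighting, however large its coefficients are. We then prove that a function with such a representation cannot respond to one shock without overreacting either to noise or to many simultaneous shocks.

### 4.1 Fourier Representations of Lifted Rules

Let $\Xi$ be the ball of radius $R$, and fix $p\in\mathbb N$. We define a random perturbation $z'\in\Xi$ of a point $z\in\Xi$ as follows. Set $u=(z/R,\sqrt{1-|z|^2/R^2})$. Draw $u'$ from the unit sphere of $\mathbb R^{k+1}$ with density proportional to $(1+u^\top u')^p$, and let $z'=R(u'_1,\dots,u'_k)$. The law of $z'$ has a density that is positive almost everywhere on $\Xi$.

We write $Sx(z)=\mathbb E(x(z'))$. For a measure $\nu$ on $\Xi$, the measure $\nu S$ is defined through $\int x\,d(\nu S)=\int Sx\,d\nu$. Finally, let $\mathcal B$ be the ball of radius $R/2$, and let $\beta$ be the law of $a+b$ for independent uniform points $a,b\in\mathcal B$.

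**Lemma 4.1** *We have $\mathbb E|z'-z|\le R\sqrt{2k/p}$. If $x$ is a linear combination of $N$ functions of order $d$, then there are $r\le N(p+1)^d$ pairs of continuous functions $\phi_j,\psi_j$ such that*

$$
Sx(a+b)=\sum_{j=1}^r\phi_j(a)\psi_j(b)\qquad\forall a,b\in\mathcal B.\tag{2}
$$

**Proof** The variable $(1+u^\top u')/2$ has a beta distribution with parameters $p+k/2$ and $k/2$. Hence $\mathbb E|u'-u|^2=2k/(p+k)$, which proves the first claim.

For the second claim it suffices to treat $N=1$. Then $x(z')$ depends only on $\Pi u'$, where $\Pi$ projects orthogonally onto a subspace of $\mathbb R^k\times\{0\}$ of dimension at most $d$. The integral of $(1+u^\top u')^px(z')$ over the sphere is a polynomial of degree at most $p$ in $u\in\mathbb R^{k+1}$. It is invariant under the orthogonal maps that fix the range of $\Pi$ pointwise, and so it is a polynomial in $\Pi u$ and $|u-\Pi u|^2$. On the sphere, the latter quantity equals $1-|\Pi u|^2$. Thus $Sx$ is a polynomial of degree at most $p$ in at most $d$ linear forms of $z$. Expanding $Sx(a+b)$ in the monomials of these forms of $a$ gives (2). ∎

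**Lemma 4.2** *Assume that (2) holds, and let $\delta\in(0,1)$. There is a continuous function $w:\mathbb R^k\to[0,1]$ that vanishes outside $\Xi$ and satisfies*

$$
w(z)\ge1-2\delta-2\sqrt k\,|z|/R.\tag{3}
$$

*It can be chosen so that $F=w\cdot Sx$, extended by zero, has the form*

$$
F(z)=\int e^{\mathrm i\omega^\top z}\mu(d\omega)\quad\forall z\in\mathbb R^k,\qquad\text{where }\ \|\mu\|\le\frac{r^2}{\delta^2}\int|Sx|\,d\beta .\tag{4}
$$

**Proof** Equip $\mathcal B$ with the uniform probability measure. The functions $Sx(\cdot+b)$, $b\in\mathcal B$, span a subspace of $L^1(\mathcal B)$ of dimension at most $r$. By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. We may therefore assume in (2) that

$$
\mathbb E|\phi_j(a)|=1\qquad\text{and}\qquad|\psi_j(b)|\le h(b):=\mathbb E_a|Sx(a+b)|.
$$

Set $H=\mathbb E(h(b))=\int|Sx|\,d\beta$. Each of the sets

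$$
E_1=\Big\{a\in\mathcal B:\sum_j|\phi_j(a)|\le r/\delta\Big\},\qquad E_2=\{b\in\mathcal B:h(b)\le H/\delta\}
$$

has probability at least $1-\delta$. Define $w=(1_{E_1}*1_{E_2})/\operatorname{vol}\mathcal B$. The volume of $\mathcal B\setminus(z-\mathcal B)$ is at most $|z|$ times the $(k-1)$-dimensional volume of a central section of $\mathcal B$. That section has volume at most $(2\sqrt k/R)\operatorname{vol}\mathcal B$, which proves (3).

By (2), we have

$$
F=\frac1{\operatorname{vol}\mathcal B}\sum_j(\phi_j1_{E_1})*(\psi_j1_{E_2}).
$$

By Plancherel's theorem and the Cauchy–Schwarz inequality, the convolution of $f,g\in L^2(\mathbb R^k)$ is the Fourier integral of a measure of total variation at most $\|f\|_{L^2}\|g\|_{L^2}$. Each of the at most $r$ terms thus contributes at most $(r/\delta)(H/\delta)$ to $\|\mu\|$. ∎

### 4.2 Sparse Shocks in Gaussian Noise

Fix $\ell\ge\ln k$, and set

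$$
D=\lceil60\ell\rceil,\qquad\alpha=\Big(\frac{D^2\ln k}k\Big)^{1/3},\qquad\sigma=\frac\alpha{\sqrt{\ln k}},\qquad\text{so that}\quad\frac{D^2}{k\sigma^2}=\alpha.\tag{5}
$$

In this subsection we assume that $\alpha\le1/16$. Then $k\ge4096$ and $k^{-1/3}\le\sigma\le\alpha$.

Let $g$ be a standard Gaussian vector in $\mathbb R^k$. For $\theta\in[0,1]$, define $\zeta_\theta=\sigma g+s$. The components of $s$ are independent of each other and of $g$. They equal $\pm1$ with probability $\theta/2$ each and vanish otherwise. We also define the single-shock vector $\zeta_*=\sigma g+s_*$, where $s_*$ is uniform on $\{\pm\mathrm e_1,\dots,\pm\mathrm e_k\}$ and independent of $g$. Since $\mathbb E\|g\|_\infty\le\sqrt{2\ln2k}$, we have

$$
\mathbb E\big(\sigma\|g\|_\infty+\sigma\big)\le3\alpha.\tag{6}
$$

**Lemma 4.3** *There is a nonnegative measure $\kappa$ on $[0,\sigma^2/2]$ with $\|\kappa\|\le4\alpha$ such that every real function $F(z)=\int e^{\mathrm i\omega^\top z}\mu(d\omega)$ satisfies*

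$$
|\mathbb E(F(\zeta_*))|\le\mathbb E|F(\zeta_0)|+\int\mathbb E|F(\zeta_\theta)|\,\kappa(d\theta)+4\alpha2^{-D}\|\mu\|.
$$

**Proof** The function $G(\theta)=\mathbb E(F(\zeta_\theta))$ is the real polynomial

$$
G(\theta)=\int e^{-\sigma^2|\omega|^2/2}\prod_{i=1}^k\big(1-\theta(1-\cos\omega_i)\big)\,\mu(d\omega).
$$

The characteristic function of $s_*$ is $k^{-1}\sum_i\cos\omega_i$, and therefore

$$
\mathbb E(F(\zeta_*))=G(0)+G'(0)/k.\tag{7}
$$

For complex $\theta$ with $|\theta|\le\sigma^2$, the product has modulus at most $e^{\sigma^2|\omega|^2/2}$ because $1-\cos t\le t^2/2$. Hence $|G|\le\|\mu\|$ on this disk. By Cauchy's estimates, the Taylor polynomial $G_D$ of degree $D$ at zero satisfies $|G-G_D|\le2^{-D}\|\mu\|$ on $[0,\sigma^2/2]$.

Markov's inequality states that a polynomial $P$ of degree at most $D$ satisfies $|P'(0)|\le(2D^2/b)\max_{[0,b]}|P|$. By (5), the functional $P\mapsto P'(0)/k$ thus has norm at most $4\alpha$ with respect to the supremum norm on $[0,\sigma^2/2]$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure of total variation at most $4\alpha$. Let $\kappa$ be the variation of this measure. Then

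$$
|G'(0)|/k=|G_D'(0)|/k\le\int|G|\,d\kappa+4\alpha2^{-D}\|\mu\|,
$$

and the claim follows from (7). ∎

We now combine the three lemmas. For $\delta\in[1/k,1/16]$, choose

$$
R=6\sigma k/\delta,\qquad p=\lceil72k^3/\delta^2\rceil .
$$

Lemma 4.1 gives $\mathbb E|z'-z|\le\sigma$, and so

$$
\big|\,\mathbb E\|z'\|_\infty-\|z\|_\infty\big|\le\sigma\qquad\forall z\in\Xi.\tag{8}
$$

Let $\pi_\theta$ and $\pi_*$ be the laws of $\zeta_\theta$ and $\zeta_*$ restricted to $\Xi$, without normalization. Define

$$
\nu=\pi_0+\int\pi_\theta\,\kappa(d\theta)+\frac\alpha R\,\beta .
$$

The three terms describe a calm regime, rare regimes with independent shocks, and a very rare diffuse regime. By (6),

$$
\int(\|z\|_\infty+\sigma)\,d\nu\le3\alpha+4\alpha(1+3\alpha)+2\alpha\le10\alpha.\tag{9}
$$

**Proposition 4.4** *Let $x$ be a linear combination of the components of a lifting of complexity at most $3\ell$. Then there is a continuous function $w:\Xi\to[0,1]$ with*

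$$
\int w\,d\pi_*\ge1-4\delta\qquad\text{and}\qquad\Big|\int w\,Sx\,d\pi_*\Big|\le\int|Sx|\,d\nu .
$$

**Proof** Take $w$ and $F$ from Lemma 4.2. By Chebyshev's inequality, $|g|\le2\sqrt k$ with probability at least $1-1/k$. In this event $|\zeta_*|\le3\sigma\sqrt k$, and (3) gives $w(\zeta_*)\ge1-3\delta$. The first claim follows because $1/k\le\delta$.

Since $p+1\le k^6$, Lemma 4.1 applies with $r\le e^{18\ell}$. We also have $\delta^{-2}\le k^2$ and $4R\le k^3$. Thus (4) yields

$$
4\alpha2^{-D}\|\mu\|\le\frac\alpha R\,2^{-D}e^{41\ell}\int|Sx|\,d\beta\le\frac\alpha R\int|Sx|\,d\beta .
$$

The second claim now follows from Lemma 4.3, as $|F|\le|Sx|$ on $\Xi$ and $F=0$ elsewhere. ∎

### 4.3 Primal and Dual Approximation Ratios

We can now state the main result. Its first part also covers rules that are only approximately feasible, such as those obtained by constraint sampling.

**Theorem 4.5** *Let $\ell\ge\ln k$ and $\Lambda=(k/(\ell^2\ln k))^{1/3}$. There are distributions $\mathbb P$ and $\mathbb P'$, each with a density and with a ball as its support, such that the following hold for $\mathcal{MP}$ and every lifting $L$ of complexity at most $\ell$.*

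*(i) Under $\mathbb P$, every rule $x=XL$ with $\mathbb E(\|\xi\|_\infty-x(\xi))^+\le\frac1{100}\inf\mathcal{MP}$ has $\mathbb E(x(\xi))\ge\frac\Lambda{400}\inf\mathcal{MP}$. In particular,*

$$
\inf\mathcal{LUB}\ge\frac\Lambda{400}\,\inf\mathcal{MP}.
$$

*The support of $\mathbb P$ has radius at most $256k\inf\mathcal{MP}$.*

*(ii) Under $\mathbb P'$, we have $\inf\mathcal{LLB}\le\frac{400}\Lambda\inf\mathcal{MP}$.*

**Proof** Since $D\le62\ell$, we have $\alpha\le16/\Lambda$. If $\alpha>1/16$, then $\Lambda<256$, and all claims hold for the uniform distribution on a ball. Assume from now on that $\alpha\le1/16$.

The shocked coordinate $i$ of $\zeta_*$ has modulus at least $1-\sigma|g_i|$. Every measurable $w:\Xi\to[0,1]$ therefore satisfies

$$
\int w(z)(\|z\|_\infty-\sigma)\,d\pi_*\ge\int w\,d\pi_*-2\sigma.\tag{10}
$$

Taking $w=1$ and using (8) and $\pi_*(\Xi)\ge1-1/k$, we find that

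$$
\int\|\xi\|_\infty\,d(\pi_*S)\ge3/4.\tag{11}
$$

For (i), set $\delta=1/16$ and $M=(\nu+\alpha\pi_*)S$, and let $\mathbb P=M/\|M\|$. By (6), (8), (9) and (11),

$$
3\alpha/4\le\int\|\xi\|_\infty\,dM\le12\alpha.
$$

As $\|M\|\le2$, we have $\inf\mathcal{MP}\ge3\sigma/8=R/(256k)$, which proves the claim about the radius.

Let $v=(\|\xi\|_\infty-x)^+$. By assumption $\int v\,dM\le0.12\alpha$, and hence $\int Sv\,d\pi_*\le0.12$. Moreover, (8) implies that $Sx(z)\ge\|z\|_\infty-\sigma-Sv(z)$. Proposition 4.4 and (10) now give

$$
\int|x|\,dM\ge\int|Sx|\,d\nu\ge\int w\,Sx\,d\pi_*\ge\frac34-2\sigma-0.12\ge\frac12 .
$$

Since $|x|\le x+2v$, it follows that $\int x\,dM\ge0.48$. The ratio is therefore at least $0.48/(12\alpha)=1/(25\alpha)\ge\Lambda/400$.

For (ii), set $\delta=\alpha$, and let $\mathbb P'$ be the normalization of $\pi_*S$. A feasible dual rule consists of vectors $y_1(\xi),y_2(\xi)\ge0$ with $\mathrm e^\top(y_1+y_2)=1$. Its objective is the expectation of $f(\xi)=(y_1(\xi)-y_2(\xi))^\top\xi$. By continuity, $|f(\xi)|\le\|\xi\|_\infty$ throughout $\Xi$, and so $|Sf(z)|\le\|z\|_\infty+\sigma$.

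The function $f$ is a linear combination of $Nk$ functions of order $d+1$. These have complexity at most $\ell+2\ln k\le3\ell$. Proposition 4.4, together with (9) and (6), yields

$$
\int Sf\,d\pi_*\le10\alpha+\int(1-w)(\|z\|_\infty+\sigma)\,d\pi_*\le10\alpha+4\delta+3\alpha=17\alpha,
$$

where we used $\|\zeta_*\|_\infty\le1+\sigma\|g\|_\infty$. By (11), the dual rule attains at most a fraction $23\alpha\le400/\Lambda$ of the optimal value. ∎

**Remark 4.6** The distributions depend on $k$ and $\ell$, but not on the lifting. They are mixtures, and the theorem makes no claim about independent parameters. We have not optimized the constants, so the result is of an asymptotic nature.

## 5 Foldings with Near-Optimal Worst-Case Ratio

We now construct foldings that match Theorem 4.5 (i). We first approximate the maximum norm by a signed combination of Euclidean norms, and we then replace each of these with a sum of absolute values.

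**Proposition 5.1** *For all integers $m\ge2$ and $D\ge1$ there is a function $x(z)=\sum_{j=1}^Ja_j|f_j^\top z|$ with $a_j\in\mathbb R$ and $J\le m^{O(D)}$ such that*

$$
\|z\|_\infty\le x(z)\le356\gamma\lambda\,\|z\|_\infty\qquad\forall z\in\mathbb R^m,
$$

*where $\lambda=\max\{1,(m/D^2)^{1/3}\}$ and $\gamma=\sqrt{\ln(2\lceil\log_2m\rceil)}$.*

**Proof** Let $T_j$ denote the Chebyshev polynomials, and define $P(t)=\frac1{2D}\sum_{j=1}^D(1-T_j(1-2t))$. For $t=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$ we have $P(t)=\frac1D\sum_j\sin^2(j\vartheta)$. We claim that

$$
\tfrac18\min\{1,D^2t\}\le P(t)\le\min\{1,D^2t\}\qquad\forall t\in[0,1].\tag{12}
$$

The upper bound follows from $|\sin j\vartheta|\le j\sin\vartheta$. If $D\vartheta\le\pi/2$, the lower bound follows from $\sin j\vartheta\ge2j\vartheta/\pi$. Otherwise $\sum_j\cos2j\vartheta\le1/(2\sin\vartheta)\le D/2$, which gives $P(t)\ge1/4$.

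Set $r=\lceil\log_2m\rceil$, $K=D^2\lambda$ and $\varphi(u)=(1-e^{-u})^r$. Then $\varphi(u)\le\min\{u,u^r\}$ for $u\ge0$, and $\varphi(u)\ge1/2$ for $u\ge\gamma^2$. Define

$$
\tau(z)=\frac{e^{-|z|^2}}K\sum_{i=1}^m\varphi(Kz_i^2)\in[0,1],\qquad H(z)=\int_0^\infty P(\tau(z/s))\,ds .
$$

Write $M=\|z\|_\infty$. For $s\ge2\sqrt KM$ we have $\tau(z/s)\le m4^{1-r}M^2/s^2\le4M^2/s^2$. By (12) and $K\ge D^2$,

$$
0\le H(z)\le2\sqrt KM+2D^2M/\sqrt K\le4\sqrt KM.
$$

For $|z|\le s\le\sqrt KM/\gamma$ we have $\tau(z/s)\ge1/(2eK)$. Using (12) again, we obtain

$$
H(z)\ge\frac{D^2}{44K}\Big(\frac{\sqrt KM}\gamma-|z|\Big).
$$

Consequently, the function $x_0(z)=\frac\gamma{\sqrt K}\big(|z|+\frac{44K}{D^2}H(z)\big)$ satisfies

$$
M\le x_0(z)\le\gamma\big(\sqrt{m/K}+176\lambda\big)M\le177\gamma\lambda M.\tag{13}
$$

It remains to approximate $x_0$ by a folded rule. The polynomial $P$ has no constant term, and the moduli of its coefficients sum to at most $T_D(3)\le6^D$. Expanding all powers gives

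$$
P(\tau(z))=\sum_lc_le^{-q_l(z)}
$$

with $m^{O(D)}$ terms and $\sum_l|c_l|\le m^{O(D)}$. Here the $q_l$ are positive definite quadratic forms with $q_l(z)\le D(1+rK)|z|^2$. Setting $z=0$ shows that $\sum_lc_l=0$. Since $\int_0^\infty(1-e^{-q/s^2})\,ds=\sqrt{\pi q}$, we conclude that

$$
H(z)=-\sqrt\pi\sum_lc_l\sqrt{q_l(z)} .
$$

Thus $x_0$ is a signed combination of $m^{O(D)}$ Euclidean norms, and the moduli of its terms sum to at most $m^{O(D)}M$.

By [12], for every $\eta\in(0,1)$, each Euclidean norm on $\mathbb R^m$ is approximated within relative error $\eta$ by a sum of $O(m/\eta^3)$ absolute values of linear forms. Choosing $\eta=m^{-CD}$ for a sufficiently large constant $C$, we obtain a function $\tilde x$ of the required form with $|\tilde x-x_0|\le M/2$. By (13), the claim holds for $x=2\tilde x$. ∎

Let $\rho(m,\ell)$ be the worst case, over all minimax programs with $m$ pieces that satisfy **(S1)**, of the best ratio $\inf\mathcal{LUB}/\inf\mathcal{SP}$ achievable with a lifting of complexity at most $\ell$. Our results determine this trade-off up to logarithmic factors.

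**Theorem 5.2** *There are constants $c,C>0$ such that for all $m\ge2$ and $\ell\ge C\ln m$,*

$$
\frac c{(\ln m)^{1/3}}\max\Big\{1,\Big(\frac m{\ell^2}\Big)^{1/3}\Big\}\ \le\ \rho(m,\ell)\ \le\ C\ln m\,\max\Big\{1,\Big(\frac m{\ell^2}\Big)^{1/3}\Big\}.
$$

*The upper bound is achieved by a folding that has one breakpoint per direction and does not depend on the distribution.*

**Proof** The lower bound follows from Theorem 4.5 with $k=m$ and from $\rho\ge1$. For the upper bound, apply Proposition 5.1 to $z=(b_1^\top\xi,\dots,b_m^\top\xi)$. As $k\le m$, the resulting folding has complexity at most $C_1D\ln m$ for some constant $C_1$. Choose $D=\lfloor\ell/(C_1\ln m)\rfloor$, and note that $\gamma(\ln m)^{2/3}=O(\ln m)$. ∎

Theorem 3.1 (ii) and Proposition 5.1 also show that the outer approximation alone can cost a polynomial factor in a stochastic program.

**Remark 5.3** Theorem 5.2 concerns minimax programs. For general programs that satisfy **(S1)** and **(S2)** and foldings of polynomial size, our results only place the worst-case exponent of $k$ between $1/3$ and $1/2$. We also do not claim that the dual bound of Theorem 4.5 (ii) is tight.

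## 6 Two-Stage Robust Optimization

Theorem 4.5 implies a lower bound for a robust problem that depends neither on a distribution nor on $\ell$. Let $q=256k$, and partition $\xi\in\mathbb R^{qk}$ into blocks $\xi^1,\dots,\xi^q\in\mathbb R^k$. Consider

$$
\text{minimize }\ \sup_{\xi\in U}\sum_{j=1}^qx_j(\xi)\quad\text{subject to }\ x_j(\xi)\ge\|\xi^j\|_\infty\quad\forall\xi\in U,\ \forall j,\tag{$\mathcal{RP}$}
$$

with the polyhedral uncertainty set $U=\{\xi:\sum_j\|\xi^j\|_\infty\le1\}$. The optimal value of $\mathcal{RP}$ is $1$.

**Theorem 6.1** *For every lifting of complexity at most $\ell$, each feasible lifted rule for $\mathcal{RP}$ has worst-case cost at least $\frac1{2400}(k/(\ell^2\ln k))^{1/3}$. In terms of the number $K=qk$ of uncertain parameters, this is $\Omega(K^{1/6}/(\ell^2\ln K)^{1/3})$.*

**Proof** Take $\mathbb P$ and $\Lambda$ from Theorem 4.5, and let $V=\inf\mathcal{MP}$. Rescaling preserves the complexity of a lifting, so we may replace $U$ with $3qV\cdot U$. The optimal value then becomes $3qV$.

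Draw the blocks independently from $\mathbb P$. The event $E_j=\{\sum_{i\ne j}\|\xi^i\|_\infty\le2qV\}$ has probability at least $1/2$. The support of $\mathbb P$ has radius at most $qV$. On $E_j$, the vector $\xi$ therefore lies in the uncertainty set for every $\xi^j$ in that support.

Fix the other blocks so that $E_j$ holds. As a function of $\xi^j$, the decision $x_j$ is then a feasible rule for $\mathcal{MP}$ under a lifting of complexity at most $\ell$. Its conditional expectation is thus at least $\Lambda V/400$. All decisions are nonnegative on the uncertainty set, and so the worst-case cost is at least

$$
\sum_j\mathbb E\big(x_j(\xi)1_{E_j}\big)\ge\frac{q\Lambda V}{800}=\frac\Lambda{2400}\cdot3qV .\qquad∎
$$

## 7 Iterated Foldings

Liftings can be composed [13, Remark 3.5]. In an *iterated folding*, each new folding acts on all components generated so far. The new components may have high order, and Theorem 4.5 no longer restricts them. The results of this section concern $\mathcal{LUB}$ with the exact support. They do not assert that this problem is tractable.

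**Proposition 7.1** *Let $\epsilon\in(0,1)$. Under the distribution $\mathbb P$ of Theorem 4.5, two successive foldings with $O(k^2/\epsilon)$ components achieve $\inf\mathcal{LUB}\le(1+\epsilon)\inf\mathcal{MP}$.*

**Proof** Set $\eta=\epsilon\inf\mathcal{MP}$ and $J=\lceil256k/\epsilon\rceil$, so that $\|\xi\|_\infty\le J\eta$ on the support. Define

$$
x(\xi)=\eta+\sum_{j=1}^J\min\Big\{\eta,\ \sum_{i=1}^k(|\xi_i|-j\eta)^+\Big\}.
$$

The $j$th summand is at least $\min\{\eta,(\|\xi\|_\infty-j\eta)^+\}$. It is at most $\eta$, and it vanishes if $j\eta\ge\|\xi\|_\infty$. Hence $\|\xi\|_\infty\le x(\xi)\le\|\xi\|_\infty+\eta$. The inner sums require one axial folding with $O(kJ)$ components, and the minima require a second folding along $J$ further directions. ∎

For general programs we unroll a gradient method, as in [14], and repair the remaining violations with deflections, as in [8]. A suitable scaling makes the size independent of the numerical data.

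**Theorem 7.2** *Assume that $\mathcal{SP}$ has $m$ constraints and satisfies **(S2)**, and let $\epsilon\in(0,1)$. There is a rule with $Ax(\xi)\le B\xi$ and $c^\top x(\xi)\le(1+\epsilon)Q(\xi)$ for all $\xi\in\mathbb R^k$ that is linear in the components of $O(m^3/\epsilon^2)$ successive foldings, each of which adds $O(m)$ components.*

**Proof** The set $\{Q\le1\}$ is a polytope. By interpolating optimal decisions at its vertices and extending by homogeneity, we obtain an optimal rule $x^*$ whose slack $s(\xi)=B\xi-Ax^*(\xi)$ is positively homogeneous and bounded on this polytope. Let $I$ index the slacks that do not vanish identically, and scale these constraints so that $\sup_{Q\le1}s_j=1$. For $j\in I$, choose $\zeta_j$ with $Q(\zeta_j)\le1$ and $s_j(\zeta_j)\ge1/2$. The direction $\bar x_j=2(x^*(\zeta_j)+x^*(-\zeta_j))$ satisfies $A\bar x_j\le-\mathrm e_j$ and $c^\top\bar x_j\le4$.

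Let $\mathcal A(\xi)$ be the set of vectors $u=(u_0,u_I)=(c^\top x,(B\xi-Ax)_I)$, where $x$ satisfies all constraints outside $I$ with equality. This set is a translate of a fixed subspace, with orthogonal projection $\Pi$. Its least-norm element $u^0$ is linear in $\xi$. For $u\in\mathcal A(\xi)$, a corresponding $x$ can be selected linearly in $(\xi,u)$. The decision $x+\sum_{j\in I}u_j^-\bar x_j$ is then feasible and costs at most

$$
\Phi(u):=u_0+4\sum_{j\in I}u_j^- .
$$

Fix $\xi\neq0$, and write $Q=Q(\xi)$. The point $u^*$ corresponding to $x^*(\xi)$ satisfies $\Phi(u^*)=Q$ and $|u^*|^2\le(m+1)Q^2$. As $Q\le\Phi(u^0)$ and $|u^0|\le|u^*|$, we have $Q/4\le\|u^0\|_1\le(m+1)Q$.

Set $\mu=\epsilon\|u^0\|_1/(4m(m+1))$. Define $\Phi_\mu$ by replacing $t^-$ in $\Phi$ with the function that vanishes at zero and has derivative $-\min\{t^-,\mu\}/\mu$. Then $\Phi_\mu\le\Phi\le\Phi_\mu+2m\mu$, where $2m\mu\le\epsilon Q/2$. The function $\Phi_\mu$ is convex, and its gradient is Lipschitz with constant $4/\mu$. The gradient method on $\mathcal A(\xi)$ reads

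$$
u^{t+1}=u^t-\Pi\Big(\frac\mu4\mathrm e_0-\sum_{j\in I}\min\{(u_j^t)^-,\mu\}\,\mathrm e_j\Big).
$$

By [2, Lemma 2.3], every $u\in\mathcal A(\xi)$ satisfies

$$
\Phi_\mu(u^{t+1})-\Phi_\mu(u)\le\frac2\mu\big(|u^t-u|^2-|u^{t+1}-u|^2\big).
$$

Taking $u=u^t$ shows that the values are nonincreasing. Taking $u=u^*$ and summing over $t$ gives

$$
\Phi_\mu(u^T)-Q\le\frac{2(m+1)Q^2}{\mu T}\le\frac{\epsilon Q}2\qquad\text{for }T=\lceil64m(m+1)^2/\epsilon^2\rceil .
$$

Hence $\Phi(u^T)\le(1+\epsilon)Q$. For $\xi=0$, the same recursion returns the zero decision.

One folding computes $\mu$, and one performs the final repair. Each iteration requires one more, since $\min\{t^-,\mu\}=t^--(t+\mu)^-$. ∎
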